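# The Cost of Bias Correction in Nested Simulation: Subtracted Squares, Pilot Samples, and the Limits of Sampling Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard nested simulation estimator of a Sobol' index numerator has mean squared error (MSE) of order $T^{-2/3}$ from $T$ model evaluations. One can try to improve it by correcting its bias or by changing the sampling design. We determine how much correction is needed when the design may be chosen freely. Among nonadaptive quadratic estimators that subtract at most $m=o(T)$ squares, the minimax MSE over a fourth-moment class with parameters $\tau,\sigma$ is asymptotic to $3\{\tau^4\sigma^4/(2m+4)\}^{1/3}T^{-2/3}$. For $m=0$, the standard estimator under crude Monte Carlo attains this constant. We then consider estimators that use $m\le T$ adaptive pilot evaluations in any way and are convex in the remaining outputs. Their minimax MSE over bounded models is of order $T^{-2/3}(m+1)^{-1/3}$. In both settings, the canonical rate $T^{-1}$ requires $m$ of order $T$. For the second family we also find the exact rates under Hölder smoothness. Suppose that there are $d$ conditioning inputs, the conditional mean has smoothness $s$, and the model has smoothness $t\le s$ in those inputs. Then a convex estimator without a pilot can attain the canonical rate uniformly if and only if $s+t\ge d/4$. An explicit multilevel sum of squares attains it.

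## 1 Introduction

The numerator of a Sobol' index is the variance of a conditional expectation. Nested simulation estimates it by averaging inner-level outputs within each outer-level scenario and taking the sample variance of the averages. Inner-level noise biases this estimator upward, and balancing bias against variance gives an MSE of order $T^{-2/3}$ from $T$ evaluations (Gordy and Juneja, 2010). Pick–freeze estimators (Janon et al., 2014) and the $1\frac12$-level estimator (Sun et al., 2011) cancel the noise contribution and attain $\mathcal O(T^{-1})$.

Zhang and Chen (2026) compare two ways of improving the standard estimator. One is jackknife bias correction. The other keeps the sample variance and replaces crude Monte Carlo (CMC) by Latin hypercube sampling (LHS). They report the rate $o(T^{-2/3})$ for first-order indices under LHS and recommend the uncorrected estimator in that setting. They also ask what quasi-Monte Carlo (QMC) and other designs can achieve. This raises two questions. How far can design alone go, and how much correction is needed to go further?

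Earlier work rules out exact unbiasedness without a correction. LaMotte (1973) studied the existence of nonnegative unbiased quadratic estimators of variance components, and Hartung (1981) minimized the bias for a given design. Owen (2013, Section 4) showed that no pick–freeze sum of squares is unbiased for the Sobol' index numerator of a proper subset of the inputs. These are the closest precedents, but they do not give the best MSE over all designs. Smoothing across scenarios yields upper bounds under regularity assumptions (Hong et al., 2017; Wang et al., 2024). Minimax theory for quadratic functionals (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990; Balakrishnan et al., 2023) and for adaptive nested sampling (Nguyen, 2026) places no limit on the correction.

In this paper, we measure the size $m$ of a correction in two ways. The first counts the squares subtracted by a nonadaptive quadratic estimator. For $m=o(T)$ we find the asymptotic minimax MSE, including its constant, over a fourth-moment class. In particular, among sums of squares, no nonadaptive design improves the worst-case constant of the CMC estimator with Zhang and Chen's allocation.

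The second measure counts pilot evaluations, which may be used arbitrarily, while the remaining outputs must enter convexly. As $m$ grows from $0$ to $T$, this family grows from the convex estimators to all adaptive algorithms. We determine its minimax rate for every $m$ over bounded models and over models that are Hölder smooth in the conditioning inputs. We do the same for jointly Hölder models when at most two thirds of the inputs are conditioned on. The lower bound for bounded models extends to the mean of any non-affine convex function of the conditional expectation.

Section 2 reviews the problem and defines the two families. Section 3 treats models without smoothness. Section 4 treats smooth models and the consequences for LHS. Section 5 concludes, and the appendices contain the proofs.

## 2 Review of Nested Simulation and Two Measures of Bias Correction

This section fixes notation and specifies the estimators to which the lower bounds apply.

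### 2.1 The Sobol' Index Numerator and Its Standard Estimator

Let $Y=f(X,Z)$, where $f$ is a Borel function and $X$ and $Z$ are independent and uniform on $[0,1]^d$ and $[0,1]^q$. Here $d,q\ge1$, and $p=d+q$ is the number of inputs. Write

$$L(x)=\int f(x,z)\,dz,\qquad \mu=\mathbb EY,\qquad V=V(f)=\operatorname{Var}L(X).$$

The Sobol' index of $X$ is $V/\operatorname{Var}Y$. We study the numerator $V$.

The nested simulation (**NS**) estimator draws $K$ scenarios $X_i$ and averages $N$ conditionally independent outputs at each, obtaining $L_N(X_i)$. It returns the sample variance $V_{\rm NS}$ of these averages. Set

$$\tau_f^2=\operatorname{Var}\{(L(X)-\mu)^2\},\qquad \sigma_f^2=\mathbb E(Y-L(X))^2 .$$

The bias of $V_{\rm NS}$ is $\sigma_f^2/N$. If $\mathbb EY^4<\infty$, its variance is $\tau_f^2/K+o(K^{-1})$ as $K,N\to\infty$ (Zhang and Chen, 2026, Proposition 1).

### 2.2 Estimators with Limited Bias Correction

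Every estimator may use a random seed that is independent of $f$. All choices are assumed measurable.

**Quadratic estimators with $m$ subtracted squares.** For an estimator in $\mathcal Q(T,m)$, the seed determines at most $T$ points of $[0,1]^p$ and a symmetric matrix $Q$ with at most $m$ negative eigenvalues. The estimate is $y^\top Qy$, where $y$ is the vector of outputs at these points.

**Convex estimators with a pilot of size $m$.** An estimator in $\mathcal C(T,m)$ first makes at most $m$ sequentially chosen evaluations. From the seed and these outputs, it chooses a further list of $n$ points and a convex function $\Phi:\mathbb R^n\to\mathbb R$. It applies $\Phi$ to the outputs at those points. The total number of evaluations is at most $T$.

The points may have any joint distribution, so LHS, randomized QMC, unequal inner-level sample sizes and common random numbers are all allowed. The class $\mathcal Q(T,0)\subset\mathcal C(T,0)$ contains NS under each of these designs. It also contains the variance of any surrogate for $L$ that is linear in the outputs, such as a kernel or least-squares fit with preassigned tuning. Constant functions are convex, so $\mathcal C(T,T)$ contains every adaptive algorithm with at most $T$ evaluations.

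Bias-corrected estimators typically subtract many squares. For example, the unbiased jackknife of Zhang and Chen with $N=2$ and two sections is the sample covariance of $K=T/2$ output pairs. It has $K-1$ negative eigenvalues and MSE $\mathcal O(T^{-1})$, so the rate $T^{-2/3}$ that they give for it is only an upper bound. Its positive part is at least as accurate. Thus the obstruction studied below is convexity, not nonnegativity.

Throughout, $\bar m=\max(m,1)$. Constants in $\lesssim$ and $\asymp$ may depend on the dimensions and the model class, but not on $T$ or $m$.

## 3 Limits of Bias Correction Without Smoothness

### 3.1 The Exact Constant for Quadratic Estimators

Fix $\tau,\sigma>0$ and $\Gamma>\tau^2+3\sigma^4$. Define

$$\mathcal M=\{f:\ \tau_f\le\tau,\ \sigma_f\le\sigma,\ \mathbb EY^4\le\Gamma\},\qquad \rho(T,m)=3\left(\frac{\tau^4\sigma^4}{2(m+2)T^2}\right)^{1/3}.$$

We first construct an estimator in $\mathcal Q(T,m)$. Take $n=\lceil\sqrt{(m+1)T}\rceil$ independent pick–freeze pairs and set $D_i=\{f(X_i,Z_i)-f(X_i,Z_i')\}/\sqrt2$. Compute $V_{\rm NS}$ from an independent CMC sample with

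$$N=\left\lceil\left(\frac{4\sigma^4T}{(m+2)\tau^2}\right)^{1/3}\right\rceil,\qquad K=\left\lfloor\frac{T-2n}{N}\right\rfloor .\tag{1}$$

With independent standard normal variables $g_{ji}$, define

$$\widehat V_m=V_{\rm NS}-\frac1{(m+2)N}\sum_{j=1}^m\Big(n^{-1/2}\sum_{i=1}^n g_{ji}D_i\Big)^2 .\tag{2}$$

The divisor $m+2$ is the classical minimum-MSE choice for estimating a normal variance. The following result is proved in Appendix A.1.

**Proposition 1.** *For all $T\ge1$ and $m\ge0$, every $\widehat V\in\mathcal Q(T,m)$ satisfies*

$$\sup_{f\in\mathcal M}\operatorname{MSE}(\widehat V)\ \ge\ \frac{\rho(T,m)}{\big(1+\sqrt{\rho(T,m)/\Gamma}\big)^2}.$$

*If $T\to\infty$ and $m=o(T)$, then $\sup_{f\in\mathcal M}\operatorname{MSE}(\widehat V_m)=(1+o(1))\rho(T,m)$.*

For $m=0$, (2) is the NS estimator and (1) is asymptotically Zhang and Chen's allocation, evaluated at $(\tau,\sigma)$. Their estimator is therefore asymptotically minimax among all sums of squares and all nonadaptive designs. A fixed number of subtracted squares improves only the constant, by the factor $\{2/(m+2)\}^{1/3}$. The canonical rate requires a number of negative eigenvalues proportional to $T$.

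### 3.2 Convex Estimators with a Pilot Sample

The same order appears for estimators and targets that are not quadratic. The next result is proved in Appendix A.3.

**Proposition 2.** *Let $g:[-1,1]\to\mathbb R$ be convex and not affine on $(-1,1)$. There are $c,T_0>0$, depending only on $g$, such that for $T\ge T_0$, $0\le m\le T$ and every $\widehat\Theta\in\mathcal C(T,m)$,*

$$\sup_{|f|\le1}\ \mathbb E\big\{\widehat\Theta-\mathbb E g(L(X))\big\}^2\ \ge\ c\,T^{-2/3}\bar m^{-1/3}.$$

In particular, no convex estimator without a pilot improves uniformly on the Gordy–Juneja rate.

The proof compares a model with extra inner-level noise to one with extra variation between scenarios. Such comparisons are familiar in variance estimation (Wang et al., 2008). Here, however, we do not need the two models to be hard to distinguish. On scenarios with few evaluations, Jensen's inequality forces a convex estimator to respond to the extra noise at least as strongly as to the extra variation. Indistinguishability is needed only for the pilot and for the few heavily sampled scenarios.

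## 4 Effects of Smoothness and Sampling Design

Smoothness allows a design to share information between nearby points. Subsection 4.1 gives the resulting minimax rates, Subsection 4.2 constructs an estimator that attains them, and Subsection 4.3 returns to LHS.

### 4.1 Minimax Rates

Let $\|\cdot\|_{C^s}$ be the Hölder norm. For $s>0$ it bounds the derivatives of order at most $\lceil s\rceil-1$, together with the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest derivatives. For $s=0$ it is the supremum norm. For $0\le t\le s$ and $r>0$, define

$$\mathcal F(s,t)=\Big\{f:\ \|L\|_{C^s}\le1,\ \sup_z\|f(\cdot,z)\|_{C^t}\le1\Big\},\qquad \mathcal H(r)=\{f:\ \|f\|_{C^r([0,1]^p)}\le1\}.$$

Thus $\mathcal F(0,0)$ consists of all models with $|f|\le1$. The class $\mathcal H(r)$ also imposes smoothness in the inner-level inputs. Write

$$R(T,m;\mathcal F)=\inf_{\widehat V\in\mathcal C(T,m)}\ \sup_{f\in\mathcal F}\operatorname{MSE}(\widehat V).$$

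The following result is proved in Appendices B.1 and B.2.

**Proposition 3.** *Uniformly over $T\ge1$ and $0\le m\le T$,*

$$R(T,m;\mathcal F(s,t))\asymp T^{-1}+(T^2\bar m)^{-\frac{d+4s}{3d+4s-4t}} .\tag{3}$$

*If $d\le2p/3$, then also*

$$R(T,m;\mathcal H(r))\asymp T^{-1-2r/p}+(T^2\bar m)^{-\frac{d+4r}{3d}} .\tag{4}$$

*The lower bounds hold even over the infinitely differentiable members of these classes. The upper bounds are attained by nonadaptive designs and, when $m=0$, by sums of squares.*

For $m=0$, the rate (3) is canonical exactly when $s+t\ge d/4$. If only $L$ is smooth, the threshold is $s=d/4$, a value familiar from quadratic functional estimation. If the model is equally smooth in $x$, common random numbers lower it to $d/8$. Table 1 lists some cases.

**Table 1.** Orders of the minimax MSE and of the required pilot size.

| Model class | $m=0$ | $m=T$ | Smallest $m$ giving $\mathcal O(T^{-1})$ |
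|---|---|---|---|
| Bounded models | $T^{-2/3}$ | $T^{-1}$ | $T$ |
| $\mathcal F(s,t)$, $s+t<d/4$ | $T^{-(2d+8s)/(3d+4s-4t)}$ | $T^{-1}$ | $T^{(d-4s-4t)/(d+4s)}$ |
| $\mathcal F(s,t)$, $s+t\ge d/4$ | $T^{-1}$ | $T^{-1}$ | $0$ |
| $\mathcal H(1)$, $d=20$, $p=30$ | $T^{-4/5}$ | $T^{-16/15}$ | $T^{1/2}$ |

**Illustrative example.** The last row concerns Lipschitz models with thirty inputs and a group of twenty. Under any preassigned LHS or QMC design, the uncorrected NS estimator has a slower worst-case rate there than pick–freeze under CMC.

### 4.2 A Multilevel Sum-of-Squares Estimator

The estimator treats the coarse components of $L$ by multilevel sampling, as in parametric integration (Heinrich and Sindambiwe, 1999). It estimates the squared norm of the remainder directly.

Assume $s>0$; the case $s=0$ is handled in Appendix B.2. For $\mathcal F(s,t)$ put $\eta=1$. For $\mathcal H(r)$ put $s=t=r$ and $\eta=T^{-r/p}$. Let $\alpha=s/d$ and $\beta=t/d$. Level $l$ consists of the $K_l=2^{ld}$ dyadic cubes of side $2^{-l}$ in $[0,1]^d$. Let $J\ge1$ be the smallest level for which

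$$K:=K_J\ \ge\ \begin{cases}(T^2\bar m)^{1/(3+4\alpha-4\beta)},&\beta\le1/4,\\ T^{2/3},&\beta>1/4.\end{cases}\tag{5}$$

Let $\Pi$ be the space of polynomials of degree at most $\lceil s\rceil$ in each variable, and let $\nu=\dim\Pi$. For $l\ge1$, let $P_l$ be the orthogonal projection onto functions that belong to $\Pi$ on each cube of level $l$. Let $P_0$ project onto the constants.

**Levels $l<J$.** For a cube $A$ of level $l$, consider the functions in the range of $P_{l+1}-P_l$ that are supported in $A$. Let the vector $\Psi_A$ list a basis of them that is orthonormal under the uniform law on $A$. Let $I_A$ be tensor-product interpolation onto $\Pi$ at equispaced nodes of $A$, except that $I_A=0$ at level $0$. With $X$ uniform on $A$, set

$$w_A=\mathbb E[\Psi_A(X)L(X)],\qquad W_A=\Psi_A(X)\{f(X,Z)-(I_Af(\cdot,Z))(X)\}.\tag{6}$$

If $K_l^{-\beta}>\eta$, which occurs only for $\mathcal H(r)$, use instead

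$$W_A=\Psi_A(X)(f-\tilde f)(X,Z)+\mathbb E[\Psi_A(X)\tilde f(X,Z)].\tag{7}$$

Here $\tilde f$ is the piecewise polynomial interpolant of $f$, of the same degree, on $\lceil T^{1/p}\rceil^p$ congruent cubes of $[0,1]^p$. The expectation in (7) is computed exactly.

**Level $J$.** For each cube $A$, draw $X_0,\dots,X_\nu$ independently and uniformly from $A$. Let $\phi_1,\dots,\phi_\nu$ be a basis of $\Pi$ that is orthonormal under this law. Define

$$\Delta_A(h)=\frac{\det[\phi_1(X_i),\dots,\phi_\nu(X_i),h(X_i)]_{i=0}^{\nu}}{\sqrt{(\nu+1)!}},\qquad w_A=\Delta_A(L),\qquad W_A=\Delta_A(f(\cdot,Z)).\tag{8}$$

Determinants of this kind go back to the random quadrature of Ermakov and Zolotukhin (1960).

**The estimator.** Put $T_l=T\{K_l^{-\alpha}+(K_l/K)^{1/4}\}$ and $n_l=\lceil T_l/K_l\rceil$. Let $\overline W_A$ be the average of $n_l$ independent copies of $W_A$. At level $J$ the copies share $X_0,\dots,X_\nu$, and only $Z$ is redrawn. Different cubes and levels use independent samples. The multilevel (**ML**) estimator is

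$$V_{\rm ML}=\sum_{l=0}^J\frac1{K_l}\sum_{A\text{ of level }l}|\overline W_A|^2 .\tag{9}$$

Each $\overline W_A$ is linear in the outputs, so (9) is a sum of squares.

**The correction.** Let $b_l=\min(\eta,K_l^{-\beta})$ and $\bar b=\sum_{l\le J}b_l^2/n_l$. Choose level $l$ with probability $b_l^2/(n_l\bar b)$, and then a uniformly random cube $A$ of that level. Draw two copies $W_A,W_A'$ as above and put

$$U=\frac{\bar b}{2b_l^2}\,|W_A-W_A'|^2 .\tag{10}$$

If $m\ge1$, subtract from (9) the average of $m$ fresh independent copies of $U$. The procedure uses $\mathcal O(m)$ pilot evaluations and $\mathcal O(T)$ evaluations in total.

### 4.3 Consequences for Latin Hypercube Sampling

For $d=1$, the **L–NS** estimator of Zhang and Chen draws one scenario from each of $K$ equal intervals. It returns the sample variance, with divisor $K$, of inner-level LHS averages. The next result, proved in Appendix B.3, holds whether the inner-level hypercubes run within scenarios or across them.

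**Proposition 4.** *Let $d=1$, $0<s<1/2$ and $0\le t\le s$. For all preassigned $K,N$ with $KN\le T$, the worst-case MSE of L–NS over $\mathcal F(s,t)$ is at least a constant multiple of $T^{-(2+4s)/(3+2s)}$.*

Throughout this range, ML has a strictly faster rate than L–NS without using any correction. At $s=t=1/8$, for example, ML attains $T^{-1}$ and L–NS cannot improve on $T^{-10/13}$.

Minimax bounds allow the model to change with $T$, whereas the rate $o(T^{-2/3})$ reported by Zhang and Chen concerns a fixed model. The last result, proved in Appendix B.4, addresses fixed models for all $d,q\ge1$.

**Proposition 5.** *(i) There are estimators in $\mathcal Q(T,0)$ with MSE $o(T^{-2/3})$ for every continuous $f$.*

*(ii) Let $\widehat V_T\in\mathcal C(T,0)$, and let $\varepsilon_T>0$ tend to zero. The set of continuous $f$ for which $\operatorname{MSE}(\widehat V_T)=\mathcal O(\varepsilon_TT^{-2/3})$ is meager in $C([0,1]^p)$. In particular, some continuous model violates this rate.*

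Thus $o(T^{-2/3})$ is the best guarantee that convex estimators without a pilot can give for all continuous models.

## 5 Conclusions

This paper quantified the trade-off between sampling design and bias correction for the Sobol' index numerator. Without smoothness, a correction of size $m$ improves the worst-case nested simulation MSE by a factor of order $m^{1/3}$, under either of our two measures. With smoothness in the conditioning inputs, design alone reaches the canonical rate exactly when $s+t\ge d/4$.

These are worst-case and generic results. They do not conflict with the good performance of L–NS on particular smooth test functions, and we have not studied the finite-budget performance of ML. Two questions remain open: the rate over $\mathcal H(r)$ when $d>2p/3$, and the exact constant for convex estimators that are not quadratic.

## Appendix A: Proofs in Section 3

### A.1 Proof of Proposition 1

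*Lower bound.* Let $R<\infty$ be the worst-case MSE and write $\rho=\rho(T,m)$. Merging repeated points does not increase the number of negative eigenvalues, so assume that the points are distinct. For a fixed seed, group them by their value of $x$. Let group $i$ have size $N_i$ and indicator vector $\mathbf 1_i$. Put $w_i=\mathbf 1_i^\top Q\mathbf 1_i$ and $W=\sum_iw_i$.

Let $a$ be a bounded symmetric random variable with $v=\mathbb Ea^2$. Let $e\sim N(0,\varsigma^2)$ be independent of $a$, and suppose that

$$\operatorname{Var}(a^2)<\tau^2,\qquad 0\le\varsigma<\sigma,\qquad \mathbb E(a+e)^4<\Gamma .$$

Partition the $x$- and $z$-domains into cubes of side $1/n$. On the product of the $i$th and $j$th cubes, set $f_n=a_i+e_{ij}$, using independent copies of $a$ and $e$. The row averages of the $e_{ij}$ tend to zero uniformly in $i$, in probability. The law of large numbers then gives $\mathbb P(f_n\in\mathcal M)\to1$ and $V(f_n)\to v$ in probability.

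For a fixed seed and all large $n$, the output vector has the law of $\sum_ia_i\mathbf 1_i+\mathbf e$ with $\mathbf e\sim N(0,\varsigma^2I)$. The quadratic form then has mean $vW+\varsigma^2\operatorname{tr}Q$. Its part quadratic in the $a_i$, its bilinear part and its part quadratic in $\mathbf e$ are uncorrelated. Its variance is therefore at least $\operatorname{Var}(a^2)\sum_iw_i^2+2\varsigma^4\|Q\|_F^2$.

We have $\mathbb E[(\widehat V-V(f_n))^2\mathbf 1\{f_n\in\mathcal M\}]\le R$. Fatou's lemma, applied first for a fixed seed and then over the seed, yields

$$\mathbb E\Big[\{v(W-1)+\varsigma^2\operatorname{tr}Q\}^2+\operatorname{Var}(a^2)\sum_iw_i^2+2\varsigma^4\|Q\|_F^2\Big]\le R .$$

First take $\varsigma=0$ and $a=\pm\sqrt v$, and let $v^2\uparrow\Gamma$. This gives

$$\mathbb E(W-1)^2\le R/\Gamma .\tag{A.1}$$

Next let $|a|=(\tau^2/\epsilon)^{1/4}$ with probability $\epsilon$, and $a=0$ otherwise. Then $v=\tau\sqrt\epsilon$ and $\operatorname{Var}(a^2)=(1-\epsilon)\tau^2$. The fourth-moment condition holds for small $\epsilon$ because $\Gamma>\tau^2+3\sigma^4$. Letting $\epsilon\downarrow0$ and $\varsigma\uparrow\sigma$, Fatou's lemma gives

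$$\mathbb E\Big[\tau^2\sum_iw_i^2+\sigma^4\{(\operatorname{tr}Q)^2+2\|Q\|_F^2\}\Big]\le R .\tag{A.2}$$

Let $Q_+$ be the positive part of $Q$. Its trace is $\operatorname{tr}Q$ plus the absolute values of at most $m$ eigenvalues. By the Cauchy–Schwarz inequality,

$$(\operatorname{tr}Q_+)^2\le(1+m/2)\{(\operatorname{tr}Q)^2+2\|Q\|_F^2\}.$$

If $h_i$ is the trace of the $i$th diagonal block of $Q_+$, then $w_i\le\mathbf 1_i^\top Q_+\mathbf 1_i\le N_ih_i$. Hence $\sum_i\sqrt{w_i^+}\le\sqrt{T\operatorname{tr}Q_+}$. The integrand in (A.2) is consequently at least

$$\tau^2\sum_iw_i^2+\frac{2\sigma^4}{(m+2)T^2}\Big(\sum_i\sqrt{w_i^+}\Big)^4\ \ge\ \rho\Big(\sum_iw_i^2\Big)^{2/3}\Big(\sum_i\sqrt{w_i^+}\Big)^{4/3}\ \ge\ \rho\,(W^+)^2 .$$

The first step uses $x+y\ge3(x^2y/4)^{1/3}$, and the second uses Hölder's inequality. Together with (A.1), this gives $\sqrt R\ge\sqrt\rho\,(1-\sqrt{R/\Gamma})$, which rearranges to the stated bound.

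*Upper bound.* Since $m=o(T)$, we have $n=o(T)$, $n/(m+2)\to\infty$, $N\to\infty$ and $K\sim T/N\to\infty$. The variance of a sample variance is

$$\operatorname{Var}V_{\rm NS}=\frac{\operatorname{Var}\{(L_N-\mu)^2\}}K+\frac{2(\operatorname{Var}L_N)^2}{K(K-1)} .$$

Uniformly on $\mathcal M$, $\|L_N-L\|_4=\mathcal O(N^{-1/2})$. Hence $\operatorname{Var}V_{\rm NS}\le(\tau^2+o(1))/K$.

The sum of squares in (2) is distributed as $S\chi_m^2$, where $S=n^{-1}\sum_iD_i^2$ is independent of the chi-squared variable. We have $\mathbb ES=\sigma_f^2$ and $\operatorname{Var}S\le4\Gamma/n$, so

$$\mathbb E\Big(\frac{S\chi^2_m}{m+2}-\sigma_f^2\Big)^2\le\frac{2\sigma^4}{m+2}+\frac{4\Gamma}n .$$

The correction is independent of $V_{\rm NS}$, whose bias is $\sigma_f^2/N$. Therefore

$$\operatorname{MSE}(\widehat V_m)\le(1+o(1))\Big\{\frac{\tau^2N}T+\frac{2\sigma^4}{(m+2)N^2}\Big\}=(1+o(1))\rho$$

uniformly on $\mathcal M$, by (1). ∎

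### A.2 Auxiliary Lemmas

Let $\pi$ be the probability density proportional to $(1-y^2)_+^4$. For two densities write $H^2(\pi_1,\pi_2)=\int(\sqrt{\pi_1}-\sqrt{\pi_2})^2$. We use the standard facts that $H^2$ is subadditive over products and that total variation distance is at most $H$.

**Lemma 1.** *Let $\theta\sim\pi$, and let $\zeta$ be independent, bounded and symmetric. The density $\pi_\zeta$ of $\theta+\zeta$ satisfies $H^2(\pi,\pi_\zeta)\le C_0\mathbb E\zeta^4$ for an absolute constant $C_0$.*

*Proof.* Taylor's formula with integral remainder gives $\pi_\zeta=\pi+a+e$, where $a=\frac12\mathbb E(\zeta^2)\pi''$ and $\|e\|_1\le\|\pi^{(4)}\|_1\mathbb E\zeta^4/24$. Since $|\pi''|\le C\sqrt\pi$, comparison with $\sqrt{(\pi+a)_+}$ gives

$$|\sqrt{\pi_\zeta}-\sqrt\pi|\le\sqrt{|e|}+C\,\mathbb E(\zeta^2)\,\mathbf 1_{[-1,1]} .$$

Square, integrate, and use $(\mathbb E\zeta^2)^2\le\mathbb E\zeta^4$. ∎

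The main lemma concerns a $k\times n$ array $y$ with row means $\ell_1,\dots,\ell_k$. Given $B\ge1$, call $y$ *admissible* if $|y_{ij}|\le3B$ and $|\ell_i|\le3$ for all $i,j$. An *array procedure* reads at most $m$ entries sequentially. From these and its seed, it chooses at most $T$ further entries and a convex function $\Phi$ of them, and returns the value of $\Phi$.

**Lemma 2.** *Let $g:\mathbb R\to\mathbb R$ be convex, Lipschitz and not affine on $(-1,1)$. There are constants $c,\Lambda,K_0>0$, depending only on $g$, with the following property. Suppose that $m\ge1$ and*

$$\max(K_0,m)\le K\le T,\qquad B^2=T\sqrt m\,K^{-3/2}\ge1,\qquad \Lambda K\le k\le K^2 .$$

*Suppose also that $n\ge\Lambda T/K$ and, if $B>1$, that $n$ is sufficiently large in terms of the other parameters. Then every array procedure $\widehat\Theta$ for $\Theta(y)=k^{-1}\sum_ig(\ell_i)$ satisfies*

$$\sup_{y\text{ admissible}}\mathbb E|\widehat\Theta(y)-\Theta(y)|\ \ge\ cK^{-1/2}.$$

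*Proof.* Fix $\gamma\in(0,1]$ with $7C_0\gamma^2\le1/4$. We will choose $\Lambda\ge2$ and $K_0$ large in terms of $g$ and $\gamma$.

Put $M=\lceil T/K\rceil\le2T/K$ and $\lambda^2=\gamma/\sqrt m$. Let $\zeta$ be $B\lambda$ times the average of $M$ independent random signs. Then

$$\delta:=\mathbb E\zeta^2=\frac{B^2\lambda^2}M\in\Big[\frac{\gamma}{2\sqrt K},\frac{\gamma}{\sqrt K}\Big],\qquad \mathbb E\zeta^4\le3\delta^2 .$$

Take independent variables $\theta_i,u_{ij}\sim\pi$, random signs $\xi_{ij}$, and copies $\zeta_i$ of $\zeta$. Define

$$y^{(1)}_{ij}=\theta_i+B(u_{ij}+\lambda\xi_{ij}),\qquad y^{(2)}_{ij}=\theta_i+\zeta_i+Bu_{ij}.$$

*Step 1: admissibility.* Write $\bar u_i$ and $\bar\xi_i$ for row averages. Let $E$ be the event that $|B\bar u_i|\le1$ and $|B\bar\xi_i|\le1$ for all $i$. If $B=1$, this event is certain. If $B>1$, take $n\ge\Lambda B^2$ so large that $E$ has probability at least $0.99$, even after fixing $(u_{ij},\xi_{ij})$ arbitrarily at any $T+m$ positions. The law of large numbers permits this, because the variables are bounded. In both cases $n\ge\Lambda B^2$.

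On $E$, the array $y^{(1)}$ is admissible. So is $y^{(2)}$ if, in addition, $\max_i|\zeta_i|\le1$. By Hoeffding's inequality, this last condition fails with probability at most $2K^2e^{-\sqrt K/2}$, which is at most $0.01$ for large $K_0$.

*Step 2: separation of the targets.* The function $G(h)=\mathbb Eg(\theta_1+h)$ has second derivative $G''(h)=\int\pi(y-h)\,dg'(y)$. This is nonnegative, bounded, continuous and positive at zero. Choose $c_0,h_0>0$ with $G''\ge2c_0$ on $[-2h_0,2h_0]$, and put $v=\mathbb EG(B\bar u_1)$. The linear terms in Taylor's formula have mean zero. Hence, for large $\Lambda$ and $K_0$,

$$0\le\mathbb E\Theta(y^{(1)})-v\le CB^2\lambda^2/n\le2C\delta/\Lambda,$$

$$\begin{aligned}\mathbb E\Theta(y^{(2)})-v&\ge c_0\,\mathbb P(|B\bar u_1|\le h_0)\,\mathbb E[\zeta^2;|\zeta|\le h_0]\\&\ge c_0\Big(1-\frac1{\Lambda h_0^2}\Big)\Big(\delta-\frac{3\delta^2}{h_0^2}\Big)\ge\frac{c_0\delta}2 .\end{aligned}$$

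The row means are independent with variance at most $3$, and $g$ is Lipschitz. Both targets therefore have variance at most $C/k\le4C\delta^2/(\Lambda\gamma^2)$. Put $\Delta=c_0\delta/8$. Increasing $\Lambda$, we obtain

$$\mathbb E|\Theta(y^{(1)})-v|\le\Delta/100,\qquad \mathbb P\{\Theta(y^{(2)})<v+2\Delta\}\le0.01 .$$

Suppose, for a contradiction, that the worst-case mean absolute error is at most $\Delta/100$. Given the seed, the $\theta_i$, and the variables at the positions read, $y^{(1)}$ is admissible with probability at least $1/2$. Thus

$$\mathbb E(\widehat\Theta(y^{(1)})-v)_+\le2\,\mathbb E\big[(\widehat\Theta(y^{(1)})-v)_+;\ y^{(1)}\text{ admissible}\big]\le0.04\Delta .\tag{A.3}$$

For the second array, Step 1, Markov's inequality and a union bound give

$$\mathbb P\{\widehat\Theta(y^{(2)})>v+\Delta\}\ge0.96 .\tag{A.4}$$

*Step 3: Jensen's inequality.* We may assume that no entry is read twice, since fixing or identifying arguments preserves convexity. Run the pilot on $y^{(1)}$. Call a row *special* if the pilot reads it or if the second stage reads more than $M$ of its entries. There are at most $m+T/M\le2K$ special rows.

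For each other row, choose a set $S_i$ of exactly $M$ columns containing those to be read. Put

$$\zeta_i^*=\frac{B\lambda}M\sum_{j\in S_i}\xi_{ij}.$$

Condition on the seed, all $\theta_i$ and $u_{ij}$, and the signs at the pilot positions. This fixes $\Phi$ and the second-stage positions. The other signs remain independent, so the $\zeta_i^*$ are independent copies of $\zeta$.

Now condition on the $\zeta_i^*$ as well. By exchangeability within $S_i$, the conditional mean of a second-stage entry is

$$y^*_{ij}=\begin{cases}\theta_i+Bu_{ij},&\text{row }i\text{ special},\\ \theta_i+\zeta_i^*+Bu_{ij},&\text{otherwise}.\end{cases}$$

The function $(\Phi-v)_+$ is convex. Jensen's inequality and (A.3) give $\mathbb E(\Phi(y^*)-v)_+\le0.04\Delta$. Hence

$$\mathbb P\{\Phi(y^*)>v+\Delta\}\le0.04 .\tag{A.5}$$

*Step 4: comparison of the two experiments.* In the experiments defining $\Phi(y^*)$ and $\widehat\Theta(y^{(2)})$, every entry read is a row level plus $B$ times a noise variable. Generate each level and noise variable when it is first needed, taking the next unused element from one of four independent i.i.d. lists:

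| List | Law for $\Phi(y^*)$ | Law for $\widehat\Theta(y^{(2)})$ |
|---|---|---|
| $m$ pilot noise variables | $u+\lambda\xi$ | $u$ |
| $\lfloor2K\rfloor$ levels of special rows | $\theta$ | $\theta+\zeta$ |
| Levels of other rows | $\theta+\zeta$ | $\theta+\zeta$ |
| Second-stage noise variables | $u$ | $u$ |

This is possible because, when the level of a row is first needed, it is already known whether the row is special. The two outputs are the same function of the seed and the lists. By Lemma 1, their total variation distance is at most

$$\{C_0(m\lambda^4+6K\delta^2)\}^{1/2}\le(7C_0)^{1/2}\gamma\le1/2 .$$

This contradicts (A.4) and (A.5). The worst-case error therefore exceeds $\Delta/100\ge cK^{-1/2}$. ∎

### A.3 Proof of Proposition 2

Choose $y_0\in(-1,1)$ in the support of the measure $g''$, and choose $a>0$ with $|y_0|+3a<1$. Extend $y\mapsto g(y_0+ay)$ from $[-3,3]$ to a convex Lipschitz function on $\mathbb R$. This function is not affine on $(-1,1)$.

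Apply Lemma 2 to it with pilot size $\bar m$, $K=(T^2\bar m)^{1/3}$, $B=1$, $k=\lceil\Lambda K\rceil$ and $n=\lceil\Lambda T/K\rceil$. The conditions hold for large $T$, since $\max(\bar m,T^{2/3})\le K\le T$.

For an admissible array, put $f(x,z)=y_0+ay_{ij}$ when $x_1$ lies in the $i$th of $k$ equal intervals and $z_1$ lies in the $j$th of $n$ equal intervals. Then $|f|\le1$, each evaluation reads one entry, and $\mathbb Eg(L(X))$ is the target of the lemma. The worst-case MSE is therefore at least $c^2/K$. ∎

## Appendix B: Proofs in Section 4

We use $\alpha$, $\beta$ and $\eta$ as defined in Subsection 4.2.

### B.1 Proof of Proposition 3: Lower Bounds

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\int\psi^2=1$. Below, $a>0$ is a sufficiently small constant.

*The first term.* We use the random-sign argument of Bakhvalov (1959). Let $f_0(x,z)=a\psi(x)$, and let $A_0$ be a cube on which $\psi$ is bounded below by a positive constant. Choose between $4T$ and $CT$ smooth nonnegative bumps $h_i$ with disjoint supports in $A_0\times[0,1]^q$, as follows.

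- For $\mathcal F(s,t)$, multiply a fixed bump in $x$ by bumps in $z_1$ of height $a$ and width of order $1/T$.
- For $\mathcal H(r)$, use bumps of height $a\eta$ on cubes with side of order $T^{-1/p}$.

In both cases $\int f_0h_i\gtrsim\eta/T$. Let $h=\sum_i\epsilon_ih_i$ with independent random signs $\epsilon_i$. Both $f_0+h$ and $f_0-h$ belong to the class, and

$$V(f_0+h)-V(f_0-h)=4\sum_i\epsilon_i\int f_0h_i .$$

Running any algorithm on both models reveals at most $2T$ signs. The remaining signs give the right-hand side a conditional variance of order at least $\eta^2/T$. The worst-case MSE is therefore $\gtrsim\eta^2/T$. This also settles the lower bounds for bounded $T$.

*The second term.* Put $T'=2^qT$, $m'=2^q\bar m$ and

$$K=(T'^2m')^{1/(3+4\alpha-4\beta)},\qquad B=K^{\alpha-\beta}.$$

Then $K\le T'$ and $B^2=T'\sqrt{m'}K^{-3/2}\ge1$. We must prove a lower bound of order $K^{-1-4\alpha}$.

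For $\mathcal H(r)$, we have $K=(T'^2m')^{1/3}\ge m'$. For $\mathcal F(s,t)$, we may assume $K^{1+4\alpha}\le T'$, since otherwise the first term suffices. Then $m'\le K^{1-4\alpha-4\beta}\le K$.

Let $g(y)=y^2$ on $[-3,3]$, extended by its tangents. Take $k=\lceil(\Lambda K)^{1/d}\rceil^d$, which is at most $K^2$ for large $T$. Take $n$ to be the smallest $q$th power permitted by Lemma 2 with budgets $T'$ and $m'$.

Divide $[0,1]^d$ into $k$ congruent cubes. Let $\psi_i$ be $\psi$ transported to the $i$th cube, so that $\int\psi_i^2=1/k$. Let $\chi_1,\dots,\chi_n$ be a smooth periodic tensor-product partition of unity on $[0,1]^q$, formed from translates of one nonnegative bump. Choose it so that $\int\chi_j=1/n$, at most $2^q$ of the functions are nonzero at any point, and derivatives of order $l$ are $\mathcal O(n^{l/q})$.

For an admissible array $y$, define

$$f_y(x,z)=ak^{-\alpha}\sum_{i,j}y_{ij}\psi_i(x)\chi_j(z).$$

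Then $L=ak^{-\alpha}\sum_i\ell_i\psi_i$ and $V(f_y)=a^2k^{-2\alpha}\Theta(y)$. Moreover,

$$\|L\|_{C^s}\lesssim a,\qquad \sup_z\|f_y(\cdot,z)\|_{C^t}\lesssim aBk^{\beta-\alpha}\le a .$$

Thus $f_y\in\mathcal F(s,t)$ for small $a$.

For $\mathcal H(r)$ we have $B=1$, so $n\asymp T'/K\le K^{1/2}$. The assumption $d\le2p/3$ means $d\le2q$, and hence $n^{1/q}\lesssim k^{1/d}$. Every derivative of $f_y$ of total order $l\le\lceil r\rceil$ is then $\mathcal O(ak^{(l-r)/d})$. So $f_y\in\mathcal H(r)$ for small $a$.

Each value of $f_y$ is a linear function of at most $2^q$ entries of $y$. An estimator in $\mathcal C(T,m)$, divided by $a^2k^{-2\alpha}$, is therefore an array procedure with budgets $T'$ and $m'$. Lemma 2 bounds the worst-case MSE of the estimator below by $c^2a^4k^{-4\alpha}/K\asymp K^{-1-4\alpha}$. All models used in this subsection are infinitely differentiable. ∎

### B.2 Proof of Proposition 3: Upper Bounds

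It suffices to use at most $Cm$ pilot evaluations and $CT$ evaluations in total. One then runs the construction with $\lfloor m/C\rfloor$ and $\lfloor T/C\rfloor$, returning zero if $T<C$.

If $s=0$, use NS with $K=\lceil(T^2\bar m)^{1/3}\rceil$ and $N=\lceil T/K\rceil$, taking $K\ge2$. For $m\ge1$, subtract $N^{-1}$ times the average of $m$ independent copies of $D_1^2$ from Subsection 3.1. The MSE is $\mathcal O(K^{-1}+N^{-2}\bar m^{-1})=\mathcal O(K^{-1})$, as required.

Now let $s>0$. From (5), $K\lesssim T$. Also $K^{-\beta}\le\eta$: this is trivial for $\mathcal F(s,t)$, and for $\mathcal H(r)$ it follows from $K\ge T^{2/3}\ge T^{d/p}$. Thus $b_J=K^{-\beta}$.

*Cost.* Constructing $\tilde f$ takes $\mathcal O(T)$ evaluations, and each copy of $W_A$ takes $\mathcal O(1)$ more. Since $\alpha>0$, the total is $\lesssim T+\sum_l(T_l+K_l)\lesssim T$.

Each copy of $U$ takes $\mathcal O(1)$ evaluations. This holds also under (7), because the exact integral cancels in $W_A-W_A'$ and one value of $\tilde f$ involves only $\mathcal O(1)$ nodes.

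*Representation of $V$.* Andréief's (1886) identity states that, for i.i.d. $X_0,\dots,X_\nu$ and square-integrable $h_0,\dots,h_\nu$,

$$\mathbb E\big(\det[h_j(X_i)]\big)^2=(\nu+1)!\,\det\big[\mathbb E\,h_j(X_0)h_{j'}(X_0)\big].$$

Hence $\mathbb E\Delta_A(L)^2$ is the mean squared distance from $L$ to $\Pi$ on $A$. The orthogonal decomposition $L-\mu=\sum_{l<J}(P_{l+1}-P_l)L+(L-P_JL)$ now gives

$$V=\sum_{l=0}^JK_l^{-1}\sum_A\mathbb E|w_A|^2 .\tag{B.1}$$

*Size of the terms.* By rescaling, the functions in $\Psi_A$ and the coefficients of $\Delta_A$ are uniformly bounded. For $l\ge1$, $\Psi_A$ is orthogonal to $\Pi$, and $I_A$ is bounded in the supremum norm and reproduces $\Pi$. The functional $\Delta_A$ annihilates $\Pi$. It follows that $W_A$ has mean $w_A$, conditionally on $X_0,\dots,X_\nu$ when $l=J$.

On a cube of level $l$, Taylor polynomials approximate $L$ to within $\mathcal O(K_l^{-\alpha})$ and $f(\cdot,z)$ to within $\mathcal O(K_l^{-\beta})$. When (7) is used, $\|f-\tilde f\|_\infty\lesssim\eta$. Thus, at every level,

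$$|w_A|\lesssim K_l^{-\alpha},\qquad |W_A-w_A|\lesssim b_l .\tag{B.2}$$

*Variance.* Let $e_A=\overline W_A-w_A$. By (B.2), $\mathbb E|e_A|^2\lesssim b_l^2/n_l$ and $\mathbb E|e_A|^4\lesssim b_l^4/n_l^2$. Expand $|\overline W_A|^2=|w_A|^2+2w_A^\top e_A+|e_A|^2$, and note that $w_A$ is random only at level $J$. Independence over cubes and levels gives

$$\operatorname{Var}V_{\rm ML}\lesssim K^{-1-4\alpha}+\sum_l\frac{\eta^2K_l^{-2\alpha}}{T_l}+\sum_l\frac{\eta^4K_l}{T_l^2}\lesssim K^{-1-4\alpha}+\frac{\eta^2}T .\tag{B.3}$$

For the first sum we used $T_l\ge TK_l^{-\alpha}$. For the second we used $T_l\ge T(K_l/K)^{1/4}$ and $K\lesssim T$.

*Bias.* By (B.1) and (10),

$$\mathbb EV_{\rm ML}-V=\sum_l\frac1{K_ln_l}\sum_A\mathbb E|W_A-w_A|^2=\mathbb EU .$$

By (B.2), $0\le U\lesssim\bar b$. For $m=0$ the squared bias is therefore $\mathcal O(\bar b^2)$. For $m\ge1$ the correction removes the bias and adds variance $\mathcal O(\bar b^2/m)$. In both cases, (B.3) gives

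$$\operatorname{MSE}\lesssim\frac{\eta^2}T+K^{-1-4\alpha}+\frac{\bar b^2}{\bar m},\qquad\text{where}\quad \bar b\le\frac{K^{1/4}}T\sum_lK_l^{3/4}b_l^2 .$$

If $\beta\le1/4$, then $\bar b\lesssim K^{1-2\beta}/T$. By (5), the last two terms of the MSE bound are both $\mathcal O((T^2\bar m)^{-(1+4\alpha)/(3+4\alpha-4\beta)})$.

If $\beta>1/4$, then $b_l^2\le\eta K_l^{-1/4}$, so $\bar b\lesssim\eta K^{3/4}/T\lesssim\eta T^{-1/2}$. Also $K^{-1-4\alpha}\le K^{-2\beta}K^{-3/2}\le\eta^2/T$. The MSE is then $\mathcal O(\eta^2/T)$.

This proves (3) and (4). ∎

### B.3 Proof of Proposition 4

We use three models in $\mathcal F(s,t)$. Here $\pi$ has its usual numerical meaning.

First take $f(x,z)=\cos(2\pi KNz_1)$, for which $V=0$. Each inner-level stratum, of length $1/N$ or $1/K$, contains a whole number of periods. The outputs are therefore i.i.d. with variance $1/2$, and the bias is $(1-1/K)/(2N)$.

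Next take $f(x,z)=L(x)=a\{x+K^{-s}\cos(2\pi Kx)\}$ with a small constant $a$. The estimator equals

$$\frac1K\sum_i(L(X_i)-\mu)^2-\Big\{\frac1K\sum_iL(X_i)-\mu\Big\}^2 .$$

For large $K$, each summand from a stratum in $[3/4,1]$ has standard deviation $\gtrsim K^{-s}$. By independence, the first term has standard deviation $\gtrsim K^{-1/2-s}$. The second has $L^2$ norm $\mathcal O(K^{-1-2s})$. Hence the MSE is $\gtrsim K^{-1-2s}$ whenever $K$ is at least some constant $K_1\ge2$.

Finally, if $K<K_1$, let $f(x,z)$ be a fixed small nonzero smooth bump in $x$ supported in $[0,1/(2K_1)]$. All outputs vanish with probability at least $1/2$, so the MSE is bounded below by a positive constant.

For $K\ge K_1$, the first two models give a worst-case MSE of order at least $K^{-1-2s}+(K/T)^2\gtrsim T^{-(2+4s)/(3+2s)}$. ∎

### B.4 Proof of Proposition 5

(i) Divide the $x$-domain into $K=\lfloor T^{2/(3d)}\rfloor^d$ congruent cubes and the $z$-domain into $N=\lfloor T^{1/(3q)}\rfloor^q$ congruent cubes. Draw one uniform scenario from each $x$-cube. For each scenario, draw one uniform point from each $z$-cube, with all draws independent. Return the sample variance, with divisor $K$, of the inner-level averages.

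Let $\omega_T\to0$ be the largest oscillation of $f$ on a product of two such cubes. The averages $L_N(X_i)$ are bounded and independent, and each ranges over an interval of length at most $\omega_T$. Given $X_i$, the average has mean $L(X_i)$ and variance at most $\omega_T^2/N$.

Thus $K^{-1}\sum_iL_N(X_i)^2$ estimates $\int L^2$ with bias at most $\omega_T^2/N$ and variance $\mathcal O(\omega_T^2/K)$. The grand mean is unbiased for $\mu$ and has variance $\mathcal O(\omega_T^2/K)$. The MSE is $\mathcal O(\omega_T^2/K+\omega_T^4/N^2)=o(T^{-2/3})$.

(ii) The set in question is the union over positive integers $j$ of

$$\mathcal A_j=\{f\in C([0,1]^p):\ \operatorname{MSE}(\widehat V_T)\le j\varepsilon_TT^{-2/3}\text{ for all }T\ge j\}.$$

A finite convex function on $\mathbb R^n$ is continuous, so $f\mapsto\widehat V_T(f)$ is continuous for each seed. By Fatou's lemma, $\mathcal A_j$ is closed.

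Suppose that $\mathcal A_j$ contains a closed ball with center $f_0$ and radius $a>0$. For continuous $h$ with $|h|\le1$, define

$$\widetilde V_T(h)=\frac{\widehat V_T(f_0+ah)+\widehat V_T(f_0-ah)-2V(f_0)}{2a^2},$$

using the same seed in both terms. This estimator evaluates $h$ at no more than $T$ points and is convex in those values. It therefore belongs to $\mathcal C(T,0)$.

The parallelogram identity gives $V(f_0+ah)+V(f_0-ah)-2V(f_0)=2a^2V(h)$. For $T\ge j$, the MSE of $\widetilde V_T$ is then at most $ja^{-4}\varepsilon_TT^{-2/3}$, uniformly in $h$. This contradicts the lower bound in Proposition 3 with $s=t=m=0$, which holds over smooth models.

Every $\mathcal A_j$ is thus nowhere dense, and their union is meager. By Baire's theorem, its complement is nonempty. ∎
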